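# Exact simulation and the limits of quantum inductive inference by finite automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freivalds and Bonner [R. Freivalds, R.F. Bonner, Quantum inductive inference by finite automata, Theoretical Computer Science 397 (2008) 70–76] found a class of recursive functions which a quantum finite automaton learns finitely with bounded error, while no probabilistic one does. We determine which memory devices give an advantage over probabilistic automata. A device is here a resettable box with computable answer probabilities, which may depend polynomially on fixed but unknown parameters from a compact semialgebraic set. Suppose that for no value of the parameters the box is exactly a probabilistic automaton. Then, with a finite control, it identifies in the limit with probability 1 a class on which no probabilistic automaton guarantees any positive probability of success. The same holds against quantum automata of all dimensions, provided none of them reproduces the box exactly, even when allowed to decline with a constant probability. As an application, every nonzero non-negative rational form of positive degree gives a class which is learnable with a finite-dimensional linear memory, and which a quantum automaton can learn if and only if the form is a sum of squares.

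*Keywords:* Inductive inference; Quantum automata; Probabilistic automata; Weighted automata; Sums of squares

## 1. Introduction

In the model of Gold [13], an inductive inference machine (IIM) receives the values $f(0),f(1),\ldots$ of a total recursive function, and from time to time proposes a program. It identifies $f$ *in the limit* if its proposals settle on a program for $f$, and *finitely* if its first proposal is already correct. The corresponding collections of learnable classes are $EX$ and $FIN$. A randomized machine learns a class with probability $p$ if it identifies every member with probability at least $p$. With unrestricted memory and $p>\frac12$, randomness adds nothing to $EX$, as Pitt [19] showed.

Freivalds and Bonner [10] looked for a version of Gold's model in which quantum machines are stronger than classical ones. They found one by making the learner a finite automaton. Their separation concerns finite identification, and rests on one device, a rotation through an angle incommensurable with $\pi$. It suggests three questions. Which devices give a finite memory learner an advantage? Can a single task exhibit the advantage when the parameters of the device are not known exactly? And is a quantum memory the strongest finite-dimensional memory?

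We answer these questions for learners which are one-way, time-invariant finite automata with computable entries. Our main result turns any failure of *exact* simulation into a complete failure of learning. Take a compact, polynomially parametrized family of boxes, as in Definition 2.1. We attach to it a class of recursive functions which one finite control identifies in the limit with probability 1, whichever box of the family it is given. Then:

- If no box of the family is exactly a probabilistic automaton, no probabilistic automaton learns the class with any probability $p>0$. If some box is, the family gives no advantage on any class.
- If no box is reproduced exactly by quantum automata, even up to a constant chance of declining to answer, no quantum automaton learns the class with any probability $p>0$.

We give two applications. The first is a collection of tasks, all within reach of a finite-dimensional linear memory, for which quantum learnability is equivalent to a given form being a sum of squares. It yields a weighted automaton with values in $[0,1]$ which no quantum automaton approximates uniformly better than the constant $\frac12$ does. The second is a single class, beyond all probabilistic automata, which one qubit with a finite control learns under all sufficiently small fixed errors in its unitary gates.

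## 2. Limited memory learning

Freivalds and Smith [12], see also [11], bounded the memory of an IIM by a constant, which makes it a one-way finite automaton. The letter $L$ marks this restriction, as in $LEX$, $PrLEX\langle p\rangle$ and $PrLFIN\langle p\rangle$. They proved that $PrLEX\langle1\rangle$ is strictly larger than $LEX$. We fix an acceptable programming system $\phi_0,\phi_1,\ldots$, see [23], and write a function as the string of its values.

We wish to equip such a machine with a further device, without prescribing how the device works. A *box* over a finite alphabet $\Sigma$ is a function $g:\Sigma^*\to[0,1]$. To use it, one resets it, feeds it a word $x$ letter by letter, and asks for an answer. The answer is $+$ with probability $g(x)$ and $-$ otherwise, independently of earlier uses. A *learner with boxes* is a probabilistic limited memory IIM which operates finitely many copies of a box, with a bounded number of operations per input value.

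**Definition 2.1.** A *family* is a collection of boxes $(g_\theta)_{\theta\in\Theta}$ over one alphabet, such that:

1. $\Theta$ is a non-empty compact subset of a Euclidean space, semialgebraic over the rationals;
2. each $g_\theta(x)$ is a polynomial in $\theta$, for which a degree bound and the real coefficients are computable from $x$.

A single box with computable values is a family. In a typical larger family, $\theta$ lists the matrix entries of an automaton, and $\Theta$ describes the manufacturing tolerances. The learner does not know $\theta$, but $\theta$ stays fixed during the inference.

## 3. Quantum finite automata

We use the general model of one-way quantum automata, see Hirvensalo [15] and the survey [1]. Let $M_s$ be the algebra of complex $s\times s$ matrices. A *channel* is a completely positive trace preserving map. An automaton has an initial density matrix $\rho$, a channel $\Phi_a$ on $M_s$ for each letter $a$, and a matrix $0\le E\le I$. Its *acceptance function* is $x\mapsto\operatorname{tr}(E\Phi_x(\rho))$, where $\Phi_x$ is the composition in the order of reading.

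A completely positive map is *classical* if it annihilates the off-diagonal matrix units and has only diagonal outputs. Automata with classical channels are the probabilistic automata. The symbol $\mathsf X$ will stand for either of the types $Pr$ and $Q$.

We give maps the operator norm induced by the trace norm on Hermitian matrices, so that channels have norm 1. The *Choi matrix* of a map $\Psi$ is $(\mathrm{id}\otimes\Psi)(\omega)$, where $\omega$ is the standard maximally entangled state. It is positive semidefinite exactly when $\Psi$ is completely positive.

A box is *linear* if it is computed by a weighted automaton: a fixed finite-dimensional vector is multiplied by one matrix per letter, and a linear functional is applied at the end. Probabilistic and quantum acceptance functions are linear boxes. Language recognition does not separate the three kinds. With bounded error they all give the regular languages, by the argument of Rabin [20], and with a cut-point they all give the stochastic languages, by Turakainen [26].

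Exact simulation does separate them. In the setting of stochastic processes, Monràs and Winter [17] separated quantum from probabilistic memory. Fanizza, Lumbreras and Winter [7] separated linear from quantum memory, and left approximate simulation open. Such results do not in themselves give bounded error separations. For example, a box whose values tend to zero with the length of the word is uniformly approximated by a finite table.

Bounded error separations of quantum from probabilistic memory are known for particular constructions: besides [10], see the promise problems of Rashid and Yakaryılmaz [21]. Lumbreras, Ma, Thompson and Gu [16] obtain a non-vanishing error for classical models of one particular quantum process. We know of no earlier general passage from exact to bounded error separation, nor of a bounded error separation of linear from quantum memory.

**Definition 3.1.** A box $g$ is *$\mathsf X$-reproducible*, with constant $\lambda\in(0,1]$, if both $\lambda g$ and $\lambda(1-g)$ are acceptance functions of automata of type $\mathsf X$. The entries may be arbitrary.

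In other words, some automaton declines with a probability less than 1 which does not depend on the input, and otherwise answers exactly as the box does. The constant may always be decreased. For type $Pr$, declining is of no use, as the invariant polytope method of Heller [14] shows.

**Proposition 3.1.** *(i) A box is $Pr$-reproducible if and only if it is the acceptance function of a probabilistic automaton.*

*(ii) If some box of a family is $\mathsf X$-reproducible with a rational constant $\lambda$, then some box of the family is so reproduced by automata with computable entries.*

**Proof.** (i) Sufficiency is clear. For necessity, take a probabilistic automaton accepting $\lambda g$, divide the acceptance functions of its individual states by $\lambda$, and form their convex hull. This is a polytope $P_+$ of non-negative functions. It contains $g$, and is invariant under the shifts $\varphi\mapsto\varphi(a\,\cdot)$, $a\in\Sigma$. Similarly we obtain a polytope $P_-$ containing $1-g$.

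The polytope $P=P_+\cap(1-P_-)$ contains $g$, is shift invariant, and consists of functions with values in $[0,1]$. Take its vertices as states. Writing $g$ and the shifted vertices as convex combinations of vertices gives the initial distribution and the transitions. A vertex accepts with probability equal to its value on the empty word.

(ii) Fix the dimensions of the two automata. The conditions on $\theta$ and on the entries consist of a semialgebraic condition over the rationals, and of polynomial equations with computable coefficients, two for each word. By Hilbert's basis theorem, finitely many of the equations imply the rest. The computable reals form a real closed field [22]. By the transfer principle [4], the system has a computable solution if it has a real one. □

## 4. Quantum limited memory learning

A *quantum limited memory IIM* has a memory $M_s$, an initial state, and a finite set of measurement outcomes. For each input value $n$ and outcome $o$ it has a completely positive map $\Phi_{n,o}$, such that $\sum_o\Phi_{n,o}$ is a channel. All entries are computable, uniformly in $n$. A recursive function of $(n,o)$ says which program, if any, is output. This defines $QLEX\langle p\rangle$ and $QLFIN\langle p\rangle$, and classical maps give the probabilistic classes. One extra bit, suppressing all outputs after the first, shows that $\mathsf XLFIN\langle p\rangle\subseteq\mathsf XLEX\langle p\rangle$.

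The machines of [10] recognize input values only up to a finite partition, and output only the value being read. The learners we construct obey these restrictions. Our negative results do not need them.

Fix a family $(g_\theta)_{\theta\in\Theta}$ and a rational $\epsilon\in(0,1)$. A *test* is a word $x\in\Sigma^*$ followed by one of two new letters $+,-$. Its weight is
$$\pi_\theta(x+)=\epsilon g_\theta(x),\qquad \pi_\theta(x-)=\epsilon(1-g_\theta(x)).$$
A *trial* is a concatenation $w=z_1\cdots z_L$ of $L\ge1$ tests. Put
$$\pi_\theta(w)=\prod_{i=1}^L\pi_\theta(z_i),\qquad \bar\pi(w)=\max_{\theta\in\Theta}\pi_\theta(w)\le\epsilon^L.$$
Identify $\Sigma\cup\{+,-\}$ with an initial segment of the natural numbers, and call the remaining numbers *labels*.

**Definition 4.1.** Let $U_{\Theta,\epsilon}$ be the set of total functions $f=w_1r_1w_2r_2\cdots$, with trials $w_i$ and labels $r_i$, for which some label $r$ satisfies $\phi_r=f$ and
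$$\sum_{i:\,r_i\ne r}\bar\pi(w_i)\le\epsilon,\qquad \sum_{i:\,r_i=r}\pi_\theta(w_i)=\infty\quad\text{for every }\theta\in\Theta.$$

Thus a trial predicts several answers of the box, and recommends its label if the predictions come true. The repetition of very unlikely events goes back to Freivalds [9]. For the use of divergent series compare [2,11]. The self-reference is as in [10].

We prove the negative results first, beginning with finite words. Let $\#$ be a further letter. A *series* is a possibly empty word $u=w_1\#\cdots w_n\#$, where the $w_i$ are trials. Put
$$\operatorname{cost}(u)=\sum_i\bar\pi(w_i),\qquad \operatorname{yield}(u)=\min_\theta\sum_i\pi_\theta(w_i).$$
The following lemma measures the lasting effect of a trial on an arbitrary automaton. Its point is that the measure is a *positive linear* functional of two copies of the automaton.

**Lemma 4.1.** *Let $\Phi_a$, $a\in\Sigma\cup\{+,-,\#\}$, be channels on $M_s$. There is a linear functional $\Lambda$ of maps on $M_s\otimes M_s$, non-negative on completely positive maps, such that $h(w)=\Lambda(\Phi_w\otimes\Phi_w)$ has the following properties.*

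*(a) There is a constant $C$ with $h(w)\le C\bar\pi(w)$ for all trials $w$.*

*(b) For every $\delta>0$ there is an $\eta>0$ as follows. If trials $w_1,\ldots,w_n$ satisfy $\max_i\bar\pi(w_i)<\eta$ and $\sum_ih(w_i)<\eta$, then there are series $u,v$ such that $\operatorname{cost}(u)<\delta$, the trials of $v$ include $w_1,\ldots,w_n$ with multiplicities, and $\|\Phi_u-\Phi_v\|<\delta$.*

**Proof.** *Step 1: the memory which cannot be erased cheaply.* Let
$$S=\bigcap_{t>0}\overline{\{\Phi_u:\operatorname{cost}(u)<t\}}.$$
This is a compact set of channels, which contains the identity and is closed under composition. Every non-empty compact semigroup has an idempotent. Applying this to the closure of the positive powers of an element of least rank, we obtain an idempotent $\Pi\in S$ of least rank in $S$.

The structure theorem for fixed points of channels, [3] or [27, Ch. 6], says that in a suitable orthonormal basis the fixed points form a space $0\oplus\bigoplus_iM_{d_i}\otimes\tau_i$, where the $\tau_i$ are density matrices. Apply it to $\Pi$, whose fixed points are its range, and put $\mathcal A=\bigoplus_iM_{d_i}$. Let $\mathcal E:\mathcal A\to M_s$ attach the $\tau_i$, and let $\mathcal D:M_s\to\mathcal A$ apply $\Pi$ and trace them out. These are channels with
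$$\mathcal E\mathcal D=\Pi,\qquad \mathcal D\mathcal E=\mathrm{id}.$$

The set $\Gamma=\mathcal DS\mathcal E$ is a compact monoid of channels on $\mathcal A$. For $\gamma\in\Gamma$ we have $\mathcal E\gamma\mathcal D\in\Pi S\Pi\subseteq S$, so $\gamma$ is invertible by minimality of the rank. The closure of the positive powers of $\gamma$ contains an idempotent, which is invertible and hence is the identity. It follows that $\gamma^{-1}\in\Gamma$.

Thus $\Gamma$ is a subgroup of the compact group $G$ of channels on $\mathcal A$ whose inverses are channels. By the Kadison–Schwarz inequality, applied to the adjoint map and its inverse, $G$ consists of the $*$-automorphisms of $\mathcal A$. These permute blocks of equal size and conjugate them by unitaries. Composition with an element of $G$ preserves norms.

For a trial $w$, put $\Psi_w=\mathcal D\Phi_{w\#}\mathcal E$. We shall use the following observation twice.

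$(*)$ Let $\Psi$ be a product of $\Psi_{w_1},\ldots,\Psi_{w_n}$ and of elements of $\Gamma$. Then $\mathcal E\Psi\mathcal D$ is a product of the $\Phi_{w_i\#}$ and of elements of $S$. Hence it is approximated arbitrarily well by channels $\Phi_v$, where $v$ consists of $w_1,\ldots,w_n$ and of further trials of arbitrarily small total cost.

*Step 2: a cheap trial is almost reversible.* We claim that, uniformly in $w$,
$$\operatorname{dist}(\Psi_w,\Gamma)=O(\bar\pi(w)).\tag{1}$$
The argument follows the usual proof of the closed subgroup theorem. Suppose that there are trials $w_k$ with
$$\ell_k:=\operatorname{dist}(\Psi_{w_k},\Gamma)>k\,\bar\pi(w_k).$$
Then $\bar\pi(w_k)<2/k$, so all limit points of $\Phi_{w_k\#}$ lie in $S$, and $\ell_k\to0$. Choose $\gamma_k\in\Gamma$ nearest to $\Psi_{w_k}$, and put $R_k=\gamma_k^{-1}\Psi_{w_k}$. Then
$$\|R_k-\mathrm{id}\|=\operatorname{dist}(R_k,\Gamma)=\ell_k>0.$$
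Along a subsequence, $R_k=\mathrm{id}+\ell_kY+o(\ell_k)$ for some map $Y$.

For fixed $t>0$, the powers $R_k^{\lfloor t/\ell_k\rfloor}$ converge to $e^{tY}$. The copies of $w_k$ in such a power have total cost at most $t/k$. By $(*)$ we get $\mathcal Ee^{tY}\mathcal D\in S$, so $e^{tY}\in\Gamma$ for every $t>0$. But then $\ell_k\le\|R_k-e^{\ell_kY}\|=o(\ell_k)$, a contradiction.

*Step 3: two copies detect irreversibility.* For a channel $\Psi$ on $\mathcal A$, let $J_i$ be the Choi matrix of its restriction to the $i$th block. This is a density matrix in $M_{d_i}\otimes\mathcal A$. Put
$$H(\Psi)=\sum_i\bigl(1-\operatorname{tr}J_i^2\bigr),\qquad h(w)=H(\Psi_w).$$
The function $H$ is Lipschitz and vanishes on $G$, so (1) gives (a).

If $V$ exchanges two tensor factors, then $1-\operatorname{tr}J_i^2=\operatorname{tr}((I-V)(J_i\otimes J_i))$, as in the swap test [5]. For $\Psi=\Psi_w$, the matrix $J_i\otimes J_i$ arises from a fixed state by applying to a part of it first $\mathcal E^{\otimes2}$, then $\Phi_w\otimes\Phi_w$, and then $(\mathcal D\Phi_\#)^{\otimes2}$. Putting an arbitrary map in the place of $\Phi_w\otimes\Phi_w$ defines $\Lambda$. Since $I-V\ge0$, it is non-negative on completely positive maps.

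We also need the reverse estimate
$$\operatorname{dist}(\Psi,G)\le C'H(\Psi)\quad\text{for all channels }\Psi\text{ sufficiently near }G.\tag{2}$$
Let $\Psi$ be near an automorphism which sends block $i$ to block $i'$, and write $H=H(\Psi)$. The largest eigenvalue of $J_i$ is at least $\operatorname{tr}J_i^2\ge1-H$. The matrix $J_i$ is block diagonal, with nearly all its trace in block $i'$, so the corresponding eigenvector lies in that block. The projection on this eigenvector is within $2H$ of $J_i$ in trace norm.

Consequently, on block $i$ the channel $\Psi$ is within $O(H)$ of a map $\rho\mapsto K_i\rho K_i^*$ into block $i'$, with $K_i$ square. As $\Psi$ preserves traces, $K_i^*K_i=I+O(H)$. By polar decomposition, $K_i$ is within $O(H)$ of a unitary. These unitaries, with the permutation $i\mapsto i'$, define an element of $G$. This proves (2).

*Step 4: reversible effects can be undone.* Cover $G$ by $N$ sets of diameter less than $\delta/2$. By the pigeonhole principle, every $\alpha\in G$ has a power $\alpha^j$, $1\le j\le N$, within $\delta/2$ of the identity.

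Choose $\eta<\delta/(2NC')$ so small that, by (1), the estimate (2) applies to $\Psi_w$ whenever $\bar\pi(w)<\eta$. For trials as in (b), the product $\Psi=\Psi_{w_n}\cdots\Psi_{w_1}$ is then within $C'\eta$ of some $\alpha\in G$. For the corresponding $j$ we have $\|\Psi^j-\mathrm{id}\|<\delta$, and so
$$\|\mathcal E\Psi^j\mathcal D-\Pi\|<\delta.$$
Approximate the first channel by $\Phi_v$ using $(*)$, and the second by $\Phi_u$ using $\Pi\in S$. □

**Theorem 4.1.** *Suppose that no box of the family is $\mathsf X$-reproducible. Let $\Phi_a$ be the channels of any automaton of type $\mathsf X$, with arbitrary entries. Then for every $\delta>0$ there are series $u,v$ with*
$$\operatorname{cost}(u)<\delta,\qquad \operatorname{yield}(v)>1/\delta,\qquad \|\Phi_u-\Phi_v\|<\delta.$$

**Proof.** *Step 1: an inequality which the box violates.* For a test $z$, let $J_z$ be the Choi matrix of $\Phi_z\otimes\Phi_z$. We claim that for each $\theta$ there is a finitely supported real function $c$ on tests with
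$$\sum_zc(z)J_z\le0,\qquad \sum_zc(z)\pi_\theta(z)>0.\tag{3}$$

Suppose not. Then $J_z\mapsto\pi_\theta(z)$ extends to a well defined linear functional on the real span of the $J_z$, non-negative on the positive semidefinite members of that span. Let $R$ be the sum of the ranges of all $J_z$. Some finite sum of the $J_z$ is positive definite on $R$, so the span contains an interior point of the positive semidefinite cone on $R$. By the Hahn–Banach theorem for positive functionals, there is a matrix $W\ge0$ with
$$\pi_\theta(z)=\operatorname{tr}(WJ_z)\quad\text{for all tests }z.$$

For $\sigma\in\{+,-\}$, consider the automaton which starts in $\omega$ and applies $\mathrm{id}\otimes\Phi_a\otimes\Phi_a$ on the letter $a$. At the end it applies this channel for $\sigma$, and measures $W/(1+\|W\|)$. It accepts $x$ with probability $\pi_\theta(x\sigma)/(1+\|W\|)$. If the $\Phi_a$ are classical, we may replace $\omega$ by its diagonal, and obtain a probabilistic automaton. So $g_\theta$ is $\mathsf X$-reproducible, contrary to the hypothesis. This proves the claim.

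We may scale $c$ so that $|c|\le1$. By continuity and compactness, $\Theta$ is a finite union of sets $\Theta'$, each with a single $c$ and a number $\tau>0$ such that (3) holds and
$$\sum_zc(z)\pi_\theta(z)\ge2\tau\quad\text{for all }\theta\in\Theta'.$$

*Step 2: amplifying the violation.* Fix one such $\Theta'$. Choose a finite set $Z$ of tests which contains the support of $c$ and is closed under changing the final sign. Then
$$m=\sum_{z\in Z}\pi_\theta(z)=\epsilon|Z|/2$$
is the same for all $\theta\in\Theta$. Put $b(z)=1+c(z)\ge0$, and extend $b$ multiplicatively to the trials in $Z^L$. For $\theta\in\Theta'$,
$$\sum_{w\in Z^L}b(w)\pi_\theta(w)\ge(m+2\tau)^L.\tag{4}$$

Divide $Z^L$ into *types*, according to the number of occurrences of each test. There are at most $D_L=(L+1)^{|Z|}$ types, and $b$ and every $\pi_\theta$ are constant on each. One value of $\theta$ therefore maximizes $\pi_\theta$ throughout a type, so the sum of $\bar\pi$ over a type is at most $m^L$. This is the familiar estimate of a Shtarkov sum [25].

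Take $\Lambda$ and $h$ from Lemma 4.1, and put
$$A=\sum_{z\in Z}\Phi_z\otimes\Phi_z,\qquad B=\sum_{z\in Z}b(z)\,\Phi_z\otimes\Phi_z.$$
The map $B$ is completely positive, and by (3) so is $A-B$. Expanding $(B+(A-B))^L$ shows that $A^L-B^L$ is completely positive. Therefore
$$\sum_{w\in Z^L}b(w)h(w)=\Lambda(B^L)\le\Lambda(A^L)=\sum_{w\in Z^L}h(w)\le CD_Lm^L.\tag{5}$$

*Step 3: choosing the trials.* In each type $T$ choose a trial $w_T$ minimizing $h$, and take
$$n_T=\left\lceil\frac{|T|\,b(w_T)}{(m+\tau)^L}\right\rceil$$
copies of it. By (4), for $\theta\in\Theta'$,
$$\sum_Tn_T\,\pi_\theta(w_T)\ge\Bigl(\frac{m+2\tau}{m+\tau}\Bigr)^L.$$
By (5), and since $h(w_T)\le C\epsilon^L$,
$$\sum_Tn_T\,h(w_T)\le CD_L\Bigl(\Bigl(\frac m{m+\tau}\Bigr)^L+\epsilon^L\Bigr).$$
As $L\to\infty$, the first bound tends to infinity and the second to zero.

Join the lists obtained for the finitely many sets $\Theta'$. For large $L$, the joint list has total weight greater than $1/\delta$ for every $\theta\in\Theta$, and satisfies the hypotheses of Lemma 4.1(b). That lemma supplies $u$ and $v$. □

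**Theorem 4.2.** *If no box of the family is $\mathsf X$-reproducible, then $U_{\Theta,\epsilon}\notin\mathsf XLEX\langle p\rangle$ for every $p>0$.*

**Proof.** Let $M$ be a limited memory IIM of type $\mathsf X$. Choose an integer $k$ and a rational $\delta>0$ with $1/k+\delta<p$ and $k\delta\le\epsilon$.

Suppose distinct labels $r_1,\ldots,r_k$ are given. On inputs using only these labels, $M$ has finitely many possible outputs. Adjoin to $M$ a classical register holding its latest output, and sum over the measurement outcomes. This gives channels of type $\mathsf X$.

For $t\ge1$ and $1\le j\le k$, apply Theorem 4.1 to these channels, with $r_j$ as $\#$ and with tolerance $\delta2^{-t}$. Call the resulting series $u_{t,j}$ and $v_{t,j}$. They can be found effectively from $t$, $j$ and the labels. Indeed, costs, yields and norms are computable reals, by rational approximation of coefficients and Tarski's decision procedure. So we may search until the three strict inequalities are confirmed.

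Let $f_j$ be the concatenation, over the *stages* $t=1,2,\ldots$, of the words
$$u_{t,1}\cdots u_{t,j-1}\;v_{t,j}\;u_{t,j+1}\cdots u_{t,k}.$$
These functions are total recursive, uniformly in the labels.

We now choose the labels. By the s-m-n theorem and padding, there is a recursive injection $r(e,j)$ into the labels with $\phi_{r(e,j)}(n)=\phi_e(\langle j,n\rangle)$. Carry out the construction with $r_j=r(e,j)$. The recursion theorem [23] gives an $e$ such that $\phi_e(\langle j,n\rangle)=f_j(n)$ for all $n$ and $1\le j\le k$. Then $\phi_{r_j}=f_j$.

In $f_j$, the trials labelled $r_j$ have infinite total weight for every $\theta$. All the other trials have total cost at most $k\delta\le\epsilon$. Hence $f_1,\ldots,f_k$ are distinct members of $U_{\Theta,\epsilon}$.

Let $P_j$ be the distribution, on input $f_j$, of the sequence of register contents at the ends of the stages. Let $P_0$ be the corresponding distribution when stage $t$ is $u_{t,1}\cdots u_{t,k}$. The two channels for stage $t$ differ by less than $\delta2^{-t}$, and observing a classical register does not disturb the machine. Replacing the stages one at a time, we get $|P_j(E)-P_0(E)|\le\delta$ for events $E$ depending on finitely many stages, and hence for all events.

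Let $E_j$ be the event that the sequence settles on a program for $f_j$. These events are disjoint, so $P_0(E_j)\le1/k$ for some $j$. Then $M$ identifies $f_j$ with probability at most $1/k+\delta<p$. □

**Theorem 4.3.** *(i) There is a learner with one box which, given any $g_\theta$, learns $U_{\Theta,\epsilon}$ in the limit with probability 1. Stopped at its first output, it learns the class finitely with probability $1-\epsilon$.*

*(ii) If some box of the family is $\mathsf X$-reproducible with a constant $\lambda\ge\epsilon$, then $U_{\Theta,\epsilon}\in\mathsf XLEX\langle1\rangle\cap\mathsf XLFIN\langle1-\epsilon\rangle$.*

**Proof.** (i) On a test $x\sigma$, the learner feeds $x$ to the box and tosses a coin of bias $\epsilon$. The test is passed if the coin shows heads and the box answers $\sigma$. One bit records whether all tests of the current trial have been passed. If so, the learner outputs the label which follows.

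The trials produce outputs independently, with probabilities $\pi_\theta(w_i)$. By the Borel–Cantelli lemmas, almost surely the label $r$ of Definition 4.1 is output infinitely often, and there are only finitely many other outputs. The probability that any other label is ever output is at most $\epsilon$.

(ii) By Proposition 3.1(ii), for some $\theta$ there are automata of type $\mathsf X$ with computable entries which accept $\epsilon g_\theta$ and $\epsilon(1-g_\theta)$. Run both on $x$, and let the one named by $\sigma$ decide whether the test is passed. The output probabilities are those of (i). □

Against probabilistic learners we thus have a criterion which covers all classes.

**Corollary 4.1.** *For a family of boxes, the following are equivalent.*

1. *No $g_\theta$ is the acceptance function of a probabilistic automaton.*
2. *Some class outside $PrLEX\langle1\rangle$ is learned in the limit with probability 1 by one learner with boxes, for every $\theta$.*
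3. *Some class outside $\bigcup_{p>0}PrLEX\langle p\rangle$ is so learned.*

**Proof.** Proposition 3.1(i) and Theorems 4.2 and 4.3 show that 1 implies 3. Clearly 3 implies 2. If 1 fails, then by Proposition 3.1 some $g_\theta$ is accepted by a probabilistic automaton with computable entries. Substituting it for the boxes turns any learner with boxes into a probabilistic limited memory IIM, so 2 fails. □

## 5. Two applications

Let $\Sigma$ consist of the $2n$ vectors $\pm e_1,\ldots,\pm e_n$, and let $\mu(x)\in\mathbb Z^n$ be the sum of the letters of $x$. Let $F$ be a nonzero form of degree $2d\ge2$ in $n$ variables, with rational coefficients, and non-negative on $\mathbb R^n$. Put
$$g_F(x)=2^{-|x|}F(\mu(x)).$$
After multiplying $F$ by a positive rational, we may assume that $g_F\le1$. This box is linear: each letter transforms the vector $2^{-|x|}(\mu(x)^\alpha)_{|\alpha|\le2d}$ by a fixed rational matrix.

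Write $U_{F,\epsilon}$ for the class belonging to the single box $g_F$. By Theorem 4.3, it is learned with probability 1 by a finite control with a linear box.

**Theorem 5.1.** *Let $F$ be as above, and let $p>0$.*

*(i) $U_{F,\epsilon}\notin PrLEX\langle p\rangle$.*

*(ii) If $F$ is not a sum of squares of real forms, then $U_{F,\epsilon}\notin QLEX\langle p\rangle$.*

*(iii) If $F$ is such a sum, then $U_{F,\epsilon}\in QLEX\langle1\rangle\cap QLFIN\langle1-\epsilon\rangle$.*

**Proof.** For (i) and (ii), by Theorem 4.2, it suffices to exclude reproducibility. We adapt the argument of Scheiderer [24] against semidefinite representations, in the form given to it by Fawzi [8]. Two facts are used, see [4,6]. A semialgebraic family of non-empty sets has a semialgebraic selection. And for a semialgebraic map on $D\subseteq\mathbb R^n$, there is a nonzero polynomial such that the map is defined and of class $C^d$ near every point of $D$ at which the polynomial does not vanish.

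Suppose $\lambda g_F$ is the acceptance function of a quantum automaton. Then $\lambda g_F(xy)=\operatorname{tr}(\Phi_x(\rho)\,\Phi_y^*(E))$. For $\mu,\nu\in\mathbb Z^n$, choose words $x,y$ with sums $\mu,-\nu$. Rescaling the two matrices gives positive semidefinite $A_\mu,B_\nu$ of a fixed size with
$$F(\mu-\nu)=\operatorname{tr}(A_\mu B_\nu).$$

Consider all pairs $(\mu,A)$, now with $\mu\in\mathbb R^n$, such that
$$A\ge0,\qquad F(\mu-\nu)=\operatorname{tr}(AB_\nu)\quad\text{for all }\nu\in\mathbb Z^n.$$
By Hilbert's basis theorem they form a semialgebraic set. Its projection $D$ to $\mathbb R^n$ contains $\mathbb Z^n$. Select $A(\mu)$ semialgebraically on $D$. No nonzero polynomial vanishes on $\mathbb Z^n$, so $A(\mu)^{1/2}$ is defined and of class $C^d$ near some integer point $\nu$. For small $t\in\mathbb R^n$,
$$F(t)=\operatorname{tr}(A(\nu+t)B_\nu)=\sum_j\varphi_j(t)^2,$$
where the $\varphi_j$ are the real and imaginary parts of the entries of $A(\nu+t)^{1/2}B_\nu^{1/2}$.

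Each $\varphi_j$ is $O(|t|^d)$. By Taylor's theorem, $\varphi_j(t)=P_j(t)+o(|t|^d)$, with $P_j$ homogeneous of degree $d$. Homogeneity of $F$ now gives $F=\sum_jP_j^2$. This proves (ii).

If the automaton is probabilistic, all these matrices may be required to be diagonal. Apply the second fact also to the indicator functions of the sets where the entries of $A(\mu)$ vanish. We may then choose $\nu$ so that the same entries vanish throughout a neighbourhood of $\nu$. Since $\operatorname{tr}(A(\nu)B_\nu)=F(0)=0$, and all terms are non-negative, $F$ vanishes near 0. Hence $F=0$, which was excluded. This proves (i).

For (iii), by Theorem 4.3(ii), it suffices to show that $g_F$ is a quantum acceptance function, since then so is $1-g_F$. For $\beta,t>0$ put
$$\xi(x)=\beta\,2^{-|x|/2}\bigl((t\mu(x))^\alpha\bigr)_{|\alpha|\le d}.$$
By the binomial theorem, $\xi(xa)=K_a\xi(x)$, where $K_a\to I/\sqrt2$ as $t\to0$. Fix $t$ so that all $K_a$ are contractions. Since $F$ is a sum of squares, $g_F(x)=\|K\xi(x)\|^2$ for some matrix $K$. Fix $\beta$ so large that $K$ is a contraction. Finally, choose $N\ge1$ with $\|\xi(x)\|\le1$ whenever $|x|=N$.

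The automaton stores words shorter than $N$, and accepts them with the required probabilities. At the $N$th letter it prepares the pure state in the direction of $\xi(x)$ with probability $\|\xi(x)\|^2$, and otherwise enters a rejecting sink. On each later letter $a$ it performs the measurement with operators $K_a$ and $(I-K_a^*K_a)^{1/2}$, the second outcome leading to the sink. At the end it measures $K^*K$. Its acceptance function is $g_F$. □

The form $F=t_1^2$ gives a class in $QLEX\langle1\rangle$ outside every $PrLEX\langle p\rangle$, $p>0$. The form of Motzkin [18],
$$t_1^4t_2^2+t_1^2t_2^4+t_3^6-3t_1^2t_2^2t_3^2,$$
is non-negative and is not a sum of squares. It gives a class beyond all quantum automata. This limitation can also be stated without reference to learning or computability.

**Corollary 5.1.** *There is a weighted automaton with rational entries, computing a function $g$ with values in $[0,1]$, such that*
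$$\sup_y|g(y)-q(y)|\ge\tfrac12$$
*for the acceptance function $q$ of every quantum finite automaton, with arbitrary complex entries.*

**Proof.** Give the learner of Theorem 4.3(i) the box of the scaled Motzkin form. Let it treat $\#$ as a label, and reset the box after each of $+,-,\#$. Let $g(y)$ be the probability that it produces an output while reading $y$.

To compute $g$ linearly, keep for each control state its probability and the corresponding unnormalized vector of the box. Feeding a letter, asking for an answer and resetting are rational linear operations on these data.

For series $u,v$ we have $g(u)\le\operatorname{cost}(u)$ and $g(v)\ge1-e^{-\operatorname{yield}(v)}$. The box is not $Q$-reproducible, by the proof of Theorem 5.1. Theorem 4.1 therefore gives series for which $g(v)-g(u)$ is arbitrarily near 1, while $q(v)-q(u)$ is arbitrarily near 0. □

We turn to errors in the parameters. Freivalds and Bonner [10] observe that almost every angle gives their automaton an advantage. The class, however, changes with the angle. This is unavoidable on functions of the shape they use: an angle commensurable with $\pi$ makes the automaton visit only finitely many states, and every interval contains such angles. Two non-commuting rotations remove the difficulty.

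Describe a qubit by its Bloch vector. Let $\Theta$ consist of all $\theta=(R_0,R_1,\xi,\zeta)$ such that:

- $R_0,R_1$ are rotations of $\mathbb R^3$ through angles with cosines in $[\frac13,\frac9{10}]$;
- the angle between their axes has cosine of modulus at most $\frac9{10}$;
- $\xi,\zeta\in\mathbb R^3$ have lengths in $[\frac1{10},1]$.

The box $g_\theta(x)=\frac12(1+\langle\zeta,R_x\xi\rangle)$ is a one-qubit automaton with unitary gates, and with possibly imperfect preparation and measurement. The permitted gates include a full neighbourhood of the pair of rotations through the angle 1 about perpendicular axes.

**Theorem 5.2.** *One finite control learns the single class $U_{\Theta,\epsilon}$ in the limit with probability 1, given any of these qubits. This class is not in $PrLEX\langle p\rangle$ for any $p>0$.*

**Proof.** By Proposition 3.1 and Theorems 4.2 and 4.3, we need only show that no $g_\theta$ is a probabilistic acceptance function. Otherwise $g_\theta$ lies in a shift invariant polytope $P$ of functions, as in Proposition 3.1.

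Each $R_a$ has its axis as its only invariant line, so the two rotations have no common invariant line or plane. Put $\varphi_y(x)=\frac12(1+\langle\zeta,R_xy\rangle)$. The kernel of the linear part of $y\mapsto\varphi_y$ is a proper invariant subspace, so this map is injective. Thus $K=\{y:\varphi_y\in P\}$ is a polytope. It contains $\xi$ and satisfies $R_aK\subseteq K$, so it spans $\mathbb R^3$.

An isometry of a compact set into itself is onto. Hence $R_0,R_1$ permute the vertices of $K$, and generate a finite group. Their angles lie strictly between $0$ and $2\pi/5$, so their orders exceed 5. But a finite rotation group is cyclic, dihedral, tetrahedral, octahedral or icosahedral, and has at most one axis of order exceeding 5. This is a contradiction. □

## 6. Conclusions

For the boxes considered here, a learning advantage over probabilistic finite memory requires no special mechanism. Any failure to be exactly a probabilistic automaton suffices, and it can be turned into the difference between almost sure identification and no guaranteed probability of success. The same principle applies against quantum automata, and shows that they too are limited. Among the classes $U_{F,\epsilon}$, a linear memory learns all, a probabilistic memory none, and a quantum memory exactly those given by sums of squares.

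The results are qualitative. The separating inputs repeat very rare events, and our compactness argument gives no explicit bound on their length. The finite control is assumed exact, and the parameters of a box do not drift. We have not treated learners with a clock or with a growing memory.

We also do not know whether a $Q$-reproducible box must be a quantum acceptance function. For that reason, the converse statement against quantum learners is proved only for the classes $U_{\Theta,\epsilon}$ with small $\epsilon$. A quantum version of Proposition 3.1(i) would extend it to all classes, as in Corollary 4.1.
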